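\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newproof{pot1}{Proof of Theorem \ref{thm1}}
\newproof{pot2}{Proof of Theorem \ref{thm2}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Optimality Theorem for\\[2pt]
Stochastic Growth with Risk Sensitive Preferences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract.} We give a short elementary proof of the theorem of
B\"auerle and Ja\'skiewicz on one-sector optimal growth with risk sensitive
preferences. The assumptions are theirs: the shocks are i.i.d., utility is
non-negative, increasing and strictly concave, production is non-decreasing and
concave, both are continuous, and a weighted growth condition holds. Utility and
shocks may be unbounded. One pointwise inequality yields the existence and
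uniqueness of a solution to the Bellman equation in the weighted class, and also
the optimality of a stationary policy. One exchange argument yields the
monotonicity and continuity of that policy. We also close a gap in the preprint
proof that the value function is strictly concave. Under the original smoothness
and boundary conditions, we add a short derivation of the Euler equation.\\

\section{Introduction}

This paper is concerned with the stochastic growth model of \cite{bm} for an
agent who has the risk sensitive preferences of \cite{hs}. Lifetime utility
obeys the recursion
\begin{equation}\label{pref}
V_t=u(a_t)-\frac\beta\gamma\ln E_t\,e^{-\gamma V_{t+1}},
\end{equation}
in which $a_t$ is consumption, $\beta\in(0,1)$ is the discount factor and
$\gamma>0$ measures aversion to risk in future utility. An unbounded $u$ is
usually controlled by a weight function $w,$ as in \cite{w} and \cite{boyd}. The
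difficulty with (\ref{pref}) is that the growth condition bounds only the
\emph{expectation} of next period's weight, while the recursion is not linear.

\cite{bj} overcame this difficulty by exploiting the monotonicity of the value
function and of the weight. Their main theorem, Theorem \ref{thm1} below, solves
the Bellman equation and provides an optimal stationary
policy.\footnote{Numbered items of \cite{bj}, and our comments on their proofs,
refer to the 2015 preprint.} They obtain a contraction from Chebyshev's
association inequality and Jensen's inequality, and apply Banach's theorem. The
properties of the policy come from Berge's maximum theorem and a monotonicity
theorem of the type given by \cite{topkis}. Optimality is then verified by a
separate stage-by-stage expansion of the nested criterion.

\cite{grs} extend this proof to a model with regime switching, and \cite{mst}
treat more general risk sensitive programs by a contraction argument for a
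transformed Bellman operator. The difficulty is absent when rewards are bounded,
as in Section 3.3 of \cite{rs} and Section 4 of \cite{bj24}. It is also absent
from the savings problem with finitely many income levels studied by \cite{msw},
where next period's weight has a bound that does not depend on the shock. The
arguments for these cases do not cover Theorem \ref{thm1}.

We prove Theorem \ref{thm1}, under its original assumptions, from two short
lemmas. The first says that a gap of at most $kw$ between two non-decreasing
functions shrinks geometrically under iteration. Its proof consists in
integrating one pointwise inequality. Existence, uniqueness and the evaluation
of the optimal policy are three instances of this lemma, so the stage-by-stage
expansion disappears. The second lemma shows that consumption and investment
never move in opposite directions. This makes both of them monotone and
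Lipschitz at once. We need no association inequality, fixed point theorem,
maximum theorem or lattice theory. The equality case of the second lemma gives
strict concavity of the value function, for which the original argument is
incomplete (Remark \ref{rem_gap}). Under additional smoothness and boundary
conditions we also reprove the second result of \cite{bj}, the Euler equation.

Both theorems belong to \cite{bj}, as do the idea of using monotonicity and the
resulting estimate (\ref{key}). Our tools are classical too. We prove
(\ref{key}) by a single crossing argument in the spirit of \cite{kn}. We use it
as a discounting condition in the sense of \cite{bl} and \cite{boyd}, for the
Bellman operator and a policy operator alike, as in \cite{den}. The geometric
series in the existence proof is the one behind Banach's theorem, and exchange
arguments are standard in concave allocation problems. Our contribution is the
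shorter proof assembled from these tools.

Section 2 sets out the model. Section 3 contains the whole proof of the main
theorem. Section 4 derives the Euler equation.

\section{The Model}

Write $\mathbb{R}_+=[0,\infty)$ and $\mathbb{R}_{++}=(0,\infty),$ and fix
$\beta\in(0,1)$ and $\gamma>0.$ In period $t=1,2,\ldots$ the agent splits an
income $x_t\in\mathbb{R}_+$ into investment $y_t\in[0,x_t]$ and consumption
$a_t=x_t-y_t.$ The next income is $x_{t+1}=f(y_t,\xi_t),$ where
$f:\mathbb{R}_+^2\to\mathbb{R}_+$ and the shocks $\xi_t$ are independent with a
common law $\nu$ on $\mathbb{R}_+.$ Below, $\xi$ has law $\nu$ and $E$ is the
expectation over $\xi.$ The assumptions are as follows.

\begin{enumerate}
\item[(U1)] The utility $u:\mathbb{R}_+\to\mathbb{R}_+$ is increasing and
strictly concave, and $u(0^+)=u(0)=0.$
\item[(U2)] $u\le dw$ for some $d>0$ and some continuous non-decreasing
$w:\mathbb{R}_+\to[1,\infty).$
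\item[(F1)] $f(y,z)$ is continuous, concave and non-decreasing in $y,$ and Borel
in $z.$
\item[(F2)] For some $\alpha\in(0,1/\beta)$ we have
$Ew(f(y,\xi))\le\alpha w(x)$ whenever $0\le y\le x.$
\end{enumerate}

Thus $u$ is continuous and strictly increasing, and $f$ is jointly Borel. We put
$q:=\alpha\beta<1.$

A random variable $Y$ with values in $\mathbb{R}_+$ is evaluated by the number
$$\rho(Y):=-\frac1\gamma\ln Ee^{-\gamma Y}\in\mathbb{R}_+.$$
We use two properties of $\rho.$ The first is immediate and the second is
H\"older's inequality.
\begin{enumerate}
\item[(P1)] If $Y\le Y',$ then $\rho(Y)\le\rho(Y'),$ with equality only if
$Y=Y'$ a.s.
\item[(P2)] $\rho$ is concave.
\end{enumerate}

A {\it policy} $\pi=(\pi_t)$ is a sequence of Borel maps that assign an
investment $\pi_t(h_t)\in[0,x_t]$ to each feasible history
$h_t=(x_1,y_1,\ldots,x_t).$ Let $\Pi$ be the set of policies. Let $\Phi$ be the
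set of Borel functions $\phi$ on $\mathbb{R}_+$ with $\phi(x)\in[0,x].$ Each
$\phi\in\Phi$ is also regarded as the {\it stationary policy}
$\pi_t(h_t)=\phi(x_t).$ For a non-negative Borel function $v$ of $h_{t+1},$ set
$$L_{\pi_t}v(h_t):=u(x_t-y)+\beta\rho\big(v(h_t,y,f(y,\xi))\big),
\quad\mbox{where } y=\pi_t(h_t).$$
With ${\bf 0}$ denoting the zero function, the utilities of $\pi$ over $T$
periods and over the infinite horizon are
$$J_T(x,\pi):=(L_{\pi_1}\circ\cdots\circ L_{\pi_T}){\bf 0}(x),\qquad
J(x,\pi):=\lim_{T\to\infty}J_T(x,\pi),$$
and $J_0:=0.$ The limit exists in $[0,\infty],$ since $J_T$ is non-decreasing in
$T$ by (P1).\\

\noindent{\it The problem statement.} Determine $\sup_{\pi\in\Pi}J(x,\pi)$ and
find one policy that attains it for every initial income $x\in\mathbb{R}_+.$

\section{The Bellman Equation}

Let ${\cal M}$ be the set of non-decreasing functions
$v:\mathbb{R}_+\to\mathbb{R}_+.$ Let ${\cal B}$ consist of those $v\in{\cal M}$
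that are continuous, concave and bounded by a multiple of $w.$ For
$v\in{\cal M}$ and $\phi\in\Phi$ put
$\widehat v(y):=\rho\big(v(f(y,\xi))\big)$ and
$$Lv(x):=\sup_{y\in[0,x]}\big(u(x-y)+\beta\widehat v(y)\big),\qquad
L_\phi v(x):=u(x-\phi(x))+\beta\widehat v(\phi(x)).$$
Note that $L{\bf 0}=u$ and $L_\phi^T{\bf 0}=J_T(\cdot,\phi).$ The following is
Theorem 1 of \cite{bj}.

\begin{thm}\label{thm1} Let (U1)-(U2) and (F1)-(F2) hold.
\begin{itemize}
\item[(a)] Exactly one $V\in{\cal B}$ solves the Bellman equation
\begin{equation}\label{oe}
V(x)=\sup_{y\in[0,x]}\left(u(x-y)-\frac\beta\gamma
\ln Ee^{-\gamma V(f(y,\xi))}\right),\quad x\in\mathbb{R}_+,
\end{equation}
and exactly one $i^*\in\Phi$ attains the supremum at every $x.$ The function $V$
is strictly concave.
\item[(b)] Investment $i^*(x)$ and consumption $c^*(x):=x-i^*(x)$ are continuous
and non-decreasing in $x.$
\item[(c)] $V(x)=J(x,i^*)=\sup_{\pi\in\Pi}J(x,\pi)$ for every
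$x\in\mathbb{R}_+.$
\end{itemize}
\end{thm}

The hypotheses of the theorem are in force for the rest of this section. The
first lemma is the only place where (F2) is used.

\begin{lem}\label{gap}
Let $S=L,$ or let $S=L_\phi$ for some $\phi\in\Phi$ such that $\phi(x)$ and
$x-\phi(x)$ are non-decreasing. If $v_1,v_2\in{\cal M}$ and
$0\le v_2-v_1\le kw$ for a constant $k,$ then
$$0\le S^nv_2-S^nv_1\le kq^nw\quad\mbox{for all } n\ge0.$$
\end{lem}

\begin{pf} By (U1), (F1) and (P1), $S$ maps ${\cal M}$ into itself and preserves
order. So it suffices to prove that $S(v+kw)\le Sv+kqw$ for $v\in{\cal M}.$ By
(F2), this follows once we show, for $X=f(y,\xi)$ and $m=Ew(X),$ that
\begin{equation}\label{key}
\rho\big(v(X)+kw(X)\big)\le\rho\big(v(X)\big)+km.
\end{equation}
The continuous function $w$ takes a value at most $m$ and a value at least $m.$
Hence $w(s)=m$ for some $s.$ Then
\begin{align*}
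e^{-\gamma v(X)}e^{-\gamma k(w(X)-m)}
&\ge e^{-\gamma v(X)}-\gamma k\,e^{-\gamma v(X)}\big(w(X)-m\big)\\
&\ge e^{-\gamma v(X)}-\gamma k\,e^{-\gamma v(s)}\big(w(X)-m\big).
\end{align*}
The first step is $e^{-r}\ge1-r.$ The second holds both for $X\ge s$ and for
$X\le s,$ because $v$ and $w$ are non-decreasing. The last term has mean zero,
so taking expectations gives (\ref{key}). \hfill$\Box$
\end{pf}

In the next lemma an interval may be a single point, on which every function is
affine.

\begin{lem}\label{split}
Let $v\in{\cal B}.$
\begin{itemize}
\item[(i)] The supremum defining $Lv(x)$ is attained at a unique point $i(x).$
The functions $i(x)$ and $c(x):=x-i(x)$ are non-decreasing and continuous, and
$Lv\in{\cal B}.$
\item[(ii)] If $Lv$ is affine on $[x,x'],$ then $c(x)=c(x')$ and, almost surely,
$v$ is affine on $[f(i(x),\xi),f(i(x'),\xi)].$
\end{itemize}
\end{lem}

\begin{pf} (i) For $X=f(y,\xi)$ and $X'=f(y',\xi),$ properties (F1), (P1) and
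(P2) give
\begin{equation}\label{mid1}
\widehat v\Big(\frac{y+y'}2\Big)
\ge\rho\Big(v\Big(\frac{X+X'}2\Big)\Big)
\ge\rho\Big(\frac{v(X)+v(X')}2\Big)
\ge\frac{\widehat v(y)+\widehat v(y')}2.
\end{equation}
By bounded convergence $\widehat v$ is continuous, and so it is concave. Hence
$u(x-y)+\beta\widehat v(y)$ is continuous and strictly concave in $y\in[0,x],$
and has a unique maximiser.

Let $x\le x'$ have the optimal splits $x=a+y$ and $x'=a'+y'.$ Suppose that
$(a'-a)(y'-y)<0.$ Move $a$ and $a'$ towards each other, each by a small
$\varepsilon>0,$ and do the same with $y$ and $y'.$ This produces new splits of
the same incomes $x$ and $x'.$ By concavity, neither $u(a)+u(a')$ nor
$\widehat v(y)+\widehat v(y')$ has decreased, which contradicts the uniqueness
of the maximisers. Therefore $a'-a$ and $y'-y,$ whose sum is $x'-x,$ both lie in
$[0,x'-x].$ It follows that $c,$ $i$ and $Lv=u\circ c+\beta\,\widehat v\circ i$
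are non-decreasing and continuous. Moreover,
\begin{equation}\label{mid2}
Lv\Big(\frac{x+x'}2\Big)\ge u\Big(\frac{a+a'}2\Big)
+\beta\widehat v\Big(\frac{y+y'}2\Big)\ge\frac{Lv(x)+Lv(x')}2,
\end{equation}
so $Lv$ is concave. If $v\le kw,$ then $Lv\le u+kqw\le(d+kq)w$ by Lemma
\ref{gap}. Thus $Lv\in{\cal B}.$

(ii) Now equality holds throughout (\ref{mid2}). This forces $a=a',$ since $u$
is strictly concave, and it forces equality throughout (\ref{mid1}). By (P1),
the concave function $v$ almost surely meets its chord over $[X,X']$ at the
midpoint, and is therefore affine on $[X,X'].$ \hfill$\Box$
\end{pf}

\begin{pot1} {\it Existence.} The functions $V_n:=L^n{\bf 0}$ lie in ${\cal B}$
by Lemma \ref{split}. Since $0\le V_1-V_0=u\le dw,$ Lemma \ref{gap} gives
$0\le V_{n+1}-V_n\le dq^nw.$ So $V_n$ increases to a function $V$ with
$$0\le V-V_n\le Kq^nw,\qquad K:=d/(1-q).$$
The convergence is locally uniform, whence $V\in{\cal B}.$ By Lemma \ref{gap}
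again, $0\le LV-V_{n+1}\le Kq^{n+1}w,$ and so $LV=V.$

{\it Uniqueness and part (b).} If $W\in{\cal B}$ satisfies $LW=W$ and $W\le kw,$
then $0\le W-V_n\le kq^nw$ by Lemma \ref{gap}. Hence $W=V.$ Lemma
\ref{split}(i) with $v=V$ provides the unique maximiser $i^*$ and proves (b).

{\it Part (c).} By (b), Lemma \ref{gap} applies to $S=L_{i^*}.$ Since
$L_{i^*}V=V$ and $0\le V\le Kw,$ it gives
$$0\le V-J_T(\cdot,i^*)\le Kq^Tw.$$
Thus $J(\cdot,i^*)=V.$ Now let $\pi\in\Pi.$ If $v(h_{t+1})\le V(x_{t+1})$ for
all histories, then $L_{\pi_t}v(h_t)\le LV(x_t)=V(x_t).$ Backward induction from
${\bf 0}\le V$ yields $J_T(\cdot,\pi)\le V,$ and so $J(\cdot,\pi)\le V.$

{\it Strict concavity.} We claim that $J_T(x,i^*)=J_T(x',i^*)$ whenever $V$ is
affine on $[x,x'].$ This is trivial for $T=0.$ The induction step is Lemma
\ref{split}(ii) with $v=V,$ inserted into
$$J_{T+1}(x,i^*)=u(c^*(x))+\beta\rho\big(J_T(f(i^*(x),\xi),i^*)\big).$$
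Letting $T\to\infty,$ we get $V(x)=V(x').$ But $x<x'$ would imply
$$V(x')\ge u(x'-i^*(x))+\beta\widehat V(i^*(x))>V(x).$$
So the concave function $V$ is affine on no interval of positive length, that
is, it is strictly concave. \hfill$\Box$
\end{pot1}

\begin{rmk}\label{rem_gap}
Lemma \ref{split}(ii) and the last step above serve only to prove strict
concavity. \cite{bj} deduce this property from their inequality (15), which
treats the concavity inequality for $u$ in (\ref{mid2}) as strict. That requires
$a\ne a',$ which can fail even for $v=V.$ Take $u(a)=a/(1+a),$
$f(y,z)=2y/\beta,$ $w\equiv1$ and $d=\alpha=1.$ The concave function
$\beta\widehat V(y)=\beta V(2y/\beta)$ vanishes at $0$ and is at least
$\beta u(2y/\beta),$ so its slope exceeds $1$ near $0.$ As $u'\le1,$ we have
$c^*(x)=0$ for all small $x.$ Our argument adapts an idea familiar from additive
models: distinct incomes must lead to distinct consumption at \emph{some} date.
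For strict concavity in related accumulation models with liquidity constraints,
see \cite{bbw}.
\end{rmk}

\section{The Euler Equation}

We now add the smoothness and boundary conditions of \cite{bj}. Here $f'$ is the
derivative of $f$ in its first argument.

\begin{enumerate}
\item[(U3)] $u$ is of class $C^1$ on $\mathbb{R}_{++}.$
\item[(U4)] $u'_+(0)=\infty.$
\item[(F3)] Each $f(\cdot,z)$ is of class $C^1$ on $\mathbb{R}_{++}.$
\item[(F4)] $f(0,\cdot)\equiv0.$
\item[(F5)] $Ef'(y,\xi)>0$ for some $y>0.$
\end{enumerate}

By (F1), each $f(\cdot,z)$ is either positive on $\mathbb{R}_{++}$ or
identically zero. We call $z$ {\it productive} in the first case. By (F5),
productive shocks have positive probability. For the other shocks the product
$u'(c^*(X))f'(i^*(x),\xi)$ below has the form $\infty\cdot0$ and is read as $0.$
The following is Theorem 2 of \cite{bj}.

\begin{thm}\label{thm2} Let (U1)-(U4) and (F1)-(F5) hold, and let $V,$ $i^*,$
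$c^*$ be as in Theorem \ref{thm1}.
\begin{itemize}
\item[(a)] For every $x>0,$ with $X=f(i^*(x),\xi),$
\begin{equation}\label{euler}
u'(c^*(x))=\beta\,
\frac{E\big[e^{-\gamma V(X)}u'(c^*(X))f'(i^*(x),\xi)\big]}{Ee^{-\gamma V(X)}}.
\end{equation}
\item[(b)] Both $i^*$ and $c^*$ are strictly increasing.
\end{itemize}
\end{thm}

Put $g:=\beta\widehat V.$ This function is concave by (\ref{mid1}). From (F4)
and (\ref{oe}) we get $V(0)=g(0)=\beta V(0),$ so $V(0)=g(0)=0.$

\begin{lem}\label{env}
Under the hypotheses of Theorem \ref{thm2}, every $x>0$ satisfies $0<i^*(x)<x,$
and $V'(x)$ exists and equals $u'(c^*(x)).$
\end{lem}

\begin{pf} If $i^*(x)=x,$ then $u(a)\le g(x)-g(x-a)=O(a)$ as $a\to0^+,$ contrary
to (U4). If $i^*(x)=0,$ then $g(y)\le u(x)-u(x-y)=O(y)$ as $y\to0^+.$ However,
$-\ln r\ge1-r,$ $V\ge u$ and $f(y,z)\ge yf(1,z)$ for $y\le1.$ So for such
$y>0,$
$$\frac{g(y)}y\ge\frac\beta\gamma\,
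E\,\frac{1-e^{-\gamma u(yf(1,\xi))}}y.$$
By (U4) the integrand tends to infinity for each productive shock. Fatou's lemma
gives $g(y)/y\to\infty,$ a contradiction.

The rest is the argument of \cite{bs}. For $s$ near $x$ we have
$V(s)\ge u(s-i^*(x))+g(i^*(x)),$ with equality at $s=x.$ Hence
$V'_-(x)\le u'(c^*(x))\le V'_+(x),$ while $V'_+(x)\le V'_-(x)$ by concavity.
\hfill$\Box$
\end{pf}

\begin{pot2} For each $z,$ the function $\psi_z(y):=e^{-\gamma V(f(y,z))}$ is
convex and non-increasing, with values in $(0,1].$ It is differentiable on
$\mathbb{R}_{++}$ by Lemma \ref{env} if $z$ is productive, and it is constant
otherwise. Convexity gives
$$|\psi_z'(y)|\le\frac{\psi_z(0)-\psi_z(y)}y\le\frac1y.$$
We may therefore differentiate $g(y)=-\frac\beta\gamma\ln E\psi_\xi(y)$ under
the expectation. Since $i^*(x)$ is an interior maximiser,
\begin{equation}\label{foc}
V'(x)=u'(c^*(x))=g'(i^*(x))
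=-\frac\beta\gamma\,\frac{E\psi_\xi'(i^*(x))}{E\psi_\xi(i^*(x))},\qquad x>0.
\end{equation}
The chain rule and Lemma \ref{env} turn this into (\ref{euler}).

As $V$ is strictly concave, $V'$ is injective on $\mathbb{R}_{++}.$ By
(\ref{foc}), so are $c^*$ and $i^*.$ Both are non-decreasing, vanish at $0$ and
are positive elsewhere, which proves (b). \hfill$\Box$
\end{pot2}

\end{document}
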